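\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ar}{ar}

\title{\bf Estimating the Rank of a Sparse Covariance Matrix\\ from Fewer Samples than the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately $n$ samples reveal the rank of a covariance matrix with at most $s$ nonzero entries, when nothing is assumed about its eigenvalues. We first prove that the minimax absolute error lies between $s/(3(n+2))$ and its integer part, in every dimension $p\ge s/3$. We then construct a sparse and low-rank estimator whose risk in an affine invariant loss is $\mathcal{O}((s\log r)/n)$, where $r$ bounds the rank. This order is optimal, and it gives all but $\mathcal{O}((s\log r)/n)$ of the spectrum within a factor of two, however small the eigenvalues are. Finally, for a known sparsity pattern, we give a polynomial-time method that resolves the spectrum down to level $\gamma$ at a cost in sample size that is logarithmic in $1/\gamma$.
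\end{abstract}

\section{Introduction}\label{sec1}
The rank of a population covariance matrix $\Sigma_0$ counts the sources of variation in multivariate data. For Gaussian data the sample covariance matrix $\Sigma_n$ has rank $\min\{n,\rank\Sigma_0\}$, so it does not give this count when the sample size $n$ is small.

Sparsity is the usual remedy for a small sample. Thresholding estimators \cite{BL,CL,RLZ} attain optimal rates \cite{CZ}, and convex programs can also impose positive definiteness \cite{XMZ} or favor a low rank \cite{RSV}. Zhou, Xiu, Luo and Kong \cite{ZXLK} considered a possibly singular $p\times p$ matrix $\Sigma_0$ with $s$ nonzero entries and rank $r$, and proposed
\begin{equation}\label{zest}
\underset{\Sigma\succeq0}{\rm argmin}~\tfrac12\|\Sigma-\Sigma_n\|_F^2+\lambda\|\Sigma\|_1+\tau\|\Sigma\|_*.
\end{equation}
They stated the squared Frobenius rate $(s\log r)/n$ for a bounded spectrum and $\log r\asymp\log p$. They also recorded the \emph{approximate rank}, the number of eigenvalues above $10^{-3}$ times the largest one. In their banded experiment with $n=50$ and $p=1000$, this number is $847$ for $\Sigma_0$ and about $334$ for (\ref{zest}). This raises the question that we study: \emph{how accurately can any method find the rank, or the approximate rank, of a sparse covariance matrix when $n$ is far below it?}

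Known guarantees do not answer this, because they are additive. A squared Frobenius error of order $(s\log p)/n$ controls the number of eigenvalues above a level $t$ only to within $(s\log p)/(nt^2)$, and says nothing at $t=0$. Rank detection in spiked models \cite{CMW,KN} needs an eigenvalue gap. Spectrum estimation from moments \cite{KV} needs no sparsity, but its error is additive too. Likelihood methods are invariant, but the analysis of linear covariance models in \cite{ZUR} takes $n$ to be a multiple of $p$, and for a connected sparsity pattern the likelihood is unbounded when $n<p$ \cite{DFKP}. The closest ideas that we know concern sparse \emph{precision} matrices. Their graph can be learned without a condition number \cite{MVL}, and the existence of the likelihood estimator has been studied through algebraic geometry and rigidity theory \cite{BDG,GS,U}. There the question is whether a sparse semidefinite matrix has the data in its kernel. Here the data lie in the range, and the question is how large the kernel can be.

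This paper makes three contributions.
\begin{enumerate}
\item The minimax absolute error for the rank is $s/(3(n+2))$, up to rounding (Theorem \ref{Th1}). With a bounded average number of nonzero entries per row, $\mathcal{O}(1/\delta)$ samples therefore give the rank to within $\delta p$, with probability one and for every $p$.
\item There is an exactly sparse and low-rank estimator with risk $\mathcal{O}((s\log r)/n)$ in an invariant loss that controls the rank, the range and the eigenvalue counts at all levels (Theorem \ref{Th2}). No eigenvalue bound and no relation between $n,p,r$ is needed. A matching lower bound holds for $2r\le s\le r^{2-\eta}$.
\item If $\Sigma_0$ lies in a known linear space of dimension $D$, then $\Sigma_0+\gamma I$ can be whitened in polynomial time with squared Frobenius error $\mathcal{O}(D\log(1/\gamma)/n)$, even when $n\ll p$ (Theorem \ref{Th3}).
\end{enumerate}

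Section \ref{sec2} contains the statistical theory and Section \ref{sec3} the algorithm. Section \ref{sec4} treats two examples, and Section \ref{sec5} concludes. The proofs for Section \ref{sec3} are in the Appendix.

\section{Rank and Covariance Estimators without Eigenvalue Conditions}\label{sec2}
We begin with notation. For a matrix $A$, $\|A\|_0$ is the number of nonzero entries, $\|A\|$ the operator norm and $A^+$ the pseudoinverse, and $\langle A,B\rangle=\tr(A^\top B)$. The graph of a symmetric matrix has an edge $ij$ whenever $i\ne j$ and $A_{ij}\neq0$. Its corank is the dimension of its kernel. We write $\ar_t(A)$ for the number of eigenvalues larger than $t$. For $A\succeq0$, the rank is $\ar_0(A)$, and the approximate rank of \cite{ZXLK} is the value at $t=10^{-3}\|A\|$. The letters $c,C$ denote positive absolute constants. Let
\[
\Theta(s,r)=\{\Sigma\in\R^{p\times p}:\ \Sigma\succeq0,\ \|\Sigma\|_0\le s,\ \rank\Sigma\le r\},\qquad \Theta(s)=\Theta(s,p).
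\]

\begin{Assumption}\label{Ass1}
The columns $X_1,\dots,X_n$ of $\bX\in\R^{p\times n}$ are i.i.d.\ $N(0,\Sigma_0)$.
\end{Assumption}

This assumption is in force throughout. We put $\Sigma_n=\bX\bX^\top/n$ and $r_0=\rank\Sigma_0$. An unknown mean can be removed by orthogonal contrasts, which replaces $n$ by $n-1$. Our rank estimator is
\begin{equation}\label{rhat}
\hat r=\min\{\rank\Sigma:\ \Sigma\in\Theta(s),\ X_1,\dots,X_n\in\range\Sigma\}.
\end{equation}
Its analysis rests on the fact that generic data cannot lie in the range of a sparse semidefinite matrix with a large kernel.

\begin{Lemma}\label{dim}
Let $n\ge2$ and let the random matrix $Y\in\R^{m\times n}$ have a density. Almost surely, for every $m\times m$ matrix $\Sigma\succeq0$ whose range contains the columns of $Y$, the corank $k$ of $\Sigma$ satisfies
\[
(n+2)k\le\min\left\{\tfrac12(\|\Sigma\|_0+m),\ \tfrac23\|\Sigma\|_0\right\}.
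\]
\end{Lemma}

\begin{proof}
Call a singular semidefinite matrix \emph{elementary} if its graph is connected and no coordinate vanishes identically on its kernel. We first count the parameters of such matrices, using the basic dimension theory of semialgebraic sets \cite{BCR}.

Fix $k\ge1$ and a connected graph with $v$ vertices and $q$ edges. Let $\mathcal M$ be the set of elementary matrices with this graph, corank $k$ and trace one. It is semialgebraic, hence a finite union of smooth manifolds. Let $\Delta$ be tangent to one of them at $\Sigma$, and let the columns of $U\in\R^{v\times k}$ be a basis of $\ker\Sigma$. Along a smooth curve $\Sigma(t)$ in $\mathcal M$ through $\Sigma$, the matrix $U^\top\Sigma(t)U$ is semidefinite and vanishes at $t=0$. Hence $U^\top\Delta U=0$.

Consider the map $\Delta\mapsto U^\top\Delta U$ on the $(v+q)$-dimensional space of symmetric matrices supported on the diagonal and the edges. The rows $u_i$ of $U$ are nonzero. The image of the map contains every $u_iu_i^\top$, and it contains $u_iu_j^\top+u_ju_i^\top$ for every edge $ij$. Order the vertices so that each one after the first has an earlier neighbor. The first vertex gives one nonzero element of the image. There are $k-1$ later vertices $j$ for which $u_j$ lies outside the span $W$ of the earlier rows. For such a $j$ and an earlier neighbor $i$, the matrices
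\[
u_ju_j^\top,\qquad u_iu_j^\top+u_ju_i^\top
\]
are linearly independent modulo the symmetric matrices with range in $W$, and all the elements chosen earlier have range in $W$. So the map has rank at least $2k-1$. Its kernel contains $\Sigma$, which has nonzero trace, so $\tr\Delta=0$ is one more independent condition. Therefore
\[
\dim\mathcal M\le v+q-2k .
\]
The $v\times n$ matrices whose columns lie in the range of some member of $\mathcal M$ thus form a semialgebraic set of dimension at most $v+q-2k+n(v-k)$. This set is Lebesgue null unless
\begin{equation}\label{count}
(n+2)k\le v+q .
\end{equation}
Discard these null events for all sets of rows of $Y$, all graphs and all $k$. Discard also the null event that some submatrix of $Y$ fails to have full rank.

Now take $\Sigma$ as in the statement. Since $x^\top\Sigma x=0$ is equivalent to $\Sigma x=0$, a kernel vector of a principal submatrix, padded with zeros, lies in $\ker\Sigma$. In particular,
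\begin{equation}\label{restrict}
\text{for each index set $B$, the range of $\Sigma_{BB}$ contains the columns of $Y_B$,}
\end{equation}
where $Y_B$ consists of the rows in $B$. Let $B$ be the set of coordinates that do not vanish identically on $\ker\Sigma$. Then $\Sigma_{BB}$ has the same corank as $\Sigma$, and it is a direct sum of elementary blocks, one for each component of its graph. It suffices to prove the two inequalities for one block and add.

Let the block have $v$ vertices, $q$ edges and corank $k$. By (\ref{restrict}) its diagonal entries are nonzero, so it has $s'=v+2q$ nonzero entries, and it satisfies (\ref{count}). The first inequality follows from $v+q=(s'+v)/2$. If $q\ge v$, then $v+q\le2s'/3$, which gives the second. Otherwise the graph is a tree. Changing signs of coordinates makes all its edge entries negative, so $k=1$ by the Perron--Frobenius theorem. The range has dimension $v-1$ and contains the columns of a matrix of rank $\min\{v,n\}$. Hence $v\ge n+1$ and $s'=3v-2\ge3n+1\ge\frac32(n+2)$.
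\end{proof}

Conversely, the rank is ambiguous whenever sparse matrices realize an open set of ranges.

\begin{Lemma}\label{mix}
Suppose that for $\Gamma$ in a nonempty open subset of $\R^{k\times n}$ there are matrices $\Sigma_\Gamma\succeq0$ of order $m=n+k$, continuous in $\Gamma$, whose graphs have at most $q$ edges and whose ranges are spanned by the columns of $\binom{I_n}{\Gamma}$. If $j(m+2q)\le s$ and $jm\le r\le p$, then every real-valued estimator $\tilde r$ satisfies
\[
\sup_{\Sigma_0\in\Theta(s,r)}\E|\tilde r-r_0|\ge jk/2 .
\]
\end{Lemma}

\begin{proof}
Draw $\Gamma$ uniformly from a closed ball in the open set, and then draw $n$ samples from $N(0,\Sigma_\Gamma)$. The data matrix has the form $\binom{Y}{\Gamma Y}$, where $Y\in\R^{n\times n}$ has a density given $\Gamma$. The map $(Y,\Gamma)\mapsto(Y,\Gamma Y)$ is a diffeomorphism on $\{\det Y\ne0\}$. So the marginal law of the data has a density on $\R^{m\times n}$, although every $\Sigma_\Gamma$ is singular.

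Let the first prior be the direct sum of $j$ independent blocks $\Sigma_\Gamma$, padded with zeros. Let the second use the blocks $\Sigma_\Gamma+\varepsilon I$. Both are supported in $\Theta(s,r)$, and their ranks are $jn$ and $jm$. On $\R^{jm\times n}$, the second marginal law $P_\varepsilon$ is the convolution of the first, $P_0$, with $N(0,\varepsilon I)$. Since $P_0$ has a density, $d_{TV}(P_0,P_\varepsilon)\to0$ as $\varepsilon\to0$. The claim follows from
\[
\E_{P_0}|\tilde r-jn|+\E_{P_\varepsilon}|\tilde r-jm|\ge jk\,(1-d_{TV}(P_0,P_\varepsilon)).\qedhere
\]
\end{proof}

\begin{Theorem}\label{Th1}
Let $n\ge2$. For every $\Sigma_0\in\Theta(s)$, almost surely,
\begin{equation}\label{as}
0\le r_0-\hat r\le\min\left\{(r_0-n)_+,\ \frac{s+r_0}{2(n+2)},\ \frac{2s}{3(n+2)}\right\}.
\end{equation}
If $p\ge s/3$, then, with the infimum over all real-valued estimators,
\begin{equation}\label{minimax}
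\left\lfloor\frac{s}{3(n+2)}\right\rfloor\le\inf_{\tilde r}\sup_{\Sigma_0\in\Theta(s)}\E|\tilde r-r_0|\le\frac{s}{3(n+2)} .
\end{equation}
\end{Theorem}

\begin{proof}
The matrix $\Sigma_0$ is feasible in (\ref{rhat}), and $\rank\bX=\min\{n,r_0\}$. Hence $\min\{n,r_0\}\le\hat r\le r_0$. Choose $B$ with $|B|=r_0$ and $(\Sigma_0)_{BB}\succ0$, so that $\bX_B$ has a density. For each feasible $\Sigma$, the range of $\Sigma_{BB}$ contains the columns of $\bX_B$, as in (\ref{restrict}), and $r_0-\rank\Sigma$ is at most the corank of $\Sigma_{BB}$. Lemma \ref{dim} gives (\ref{as}). The estimator $\hat r+s/(3(n+2))$ then gives the upper bound in (\ref{minimax}).

For the lower bound we use a cycle of length $m=n+2$. Take $U\in\R^{m\times2}$ with rows $u_i$ close to $u_i^*=(\cos\frac{\pi i}m,\sin\frac{\pi i}m)$. Put $u_0=-u_m$, $u_{m+1}=-u_1$ and $d_i=\det(u_i,u_{i+1})>0$, so that $d_0=d_m$. Define a symmetric matrix supported on the diagonal and the cycle by
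\[
\Sigma_{ii}=\frac{\det(u_{i-1},u_{i+1})}{d_{i-1}d_i},\qquad \Sigma_{i,i+1}=-\frac1{d_i}\quad(i<m),\qquad\Sigma_{1m}=\frac1{d_m}.
\]
The identity $d_iu_{i-1}-\det(u_{i-1},u_{i+1})u_i+d_{i-1}u_{i+1}=0$ for three vectors in the plane shows that $\Sigma U=0$. At $U=U^*$ the matrix is skew-circulant, with eigenvalues
\[
\frac{2}{\sin(\pi/m)}\left(\cos\frac\pi m-\cos\frac{(2l+1)\pi}m\right),\qquad l=0,\dots,m-1 .
\]
Exactly $m-2$ of these are positive. By continuity, for every $U$ near $U^*$, the matrix $\Sigma$ is semidefinite and its kernel is spanned by the columns of $U$. Let $U_2^*$ be the invertible matrix formed by the last two rows of $U^*$. Taking $U=\binom{-\Gamma^\top}{I_2}U_2^*$, we obtain the hypothesis of Lemma \ref{mix} with $k=2$ and $q=m$. Apply that lemma with $j=\lfloor s/(3m)\rfloor$ and $r=p$.
\end{proof}

\begin{Remark}
The proof of (\ref{as}) only uses that the samples have a density on $\range\Sigma_0$. The lower bound holds even if the cycles are known and, after scaling, if $\|\Sigma_0\|\le1$. The rows $u_i$ and the map $\Delta\mapsto U^\top\Delta U$ are standard tools for Colin de Verdi\`ere parameters \cite{CdV} and stress matrices \cite{BDG}.
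\end{Remark}

The estimator (\ref{rhat}) relies on exact linear relations. To treat small nonzero eigenvalues we use the following loss. For $A,B\succeq0$, let
\[
Q(A,B)=(A+B)^+(A-B)(A+B)^+,\qquad L(A,B)=\langle Q(A,B),A-B\rangle .
\]
It is symmetric in $A$ and $B$. For $A,B\succ0$ it equals $\sum_i(\mu_i-1)^2/(\mu_i+1)^2$, where the $\mu_i$ are the eigenvalues of $B^{-1}A$. Thus it is a truncated relative Frobenius loss that stays finite for singular matrices.

\begin{Lemma}\label{loss}
Let $A,B\succeq0$ and $L=L(A,B)$. Then $|\rank A-\rank B|\le L$, and
\begin{align}
\ar_{(1+\varepsilon)t}(A)&\le\ar_t(B)+9L/\varepsilon^2 &&(t\ge0,\ 0<\varepsilon\le1),\label{counts}\\
\|t(A+tI)^{-1}-t(B+tI)^{-1}\|_F^2&\le9L&&(t>0).\label{res}
\end{align}
\end{Lemma}

\begin{proof}
Let $W=A+B$. Diagonalizing $(W^+)^{1/2}(A-B)(W^+)^{1/2}$ on $\range W$ gives linearly independent vectors $w_i$ and numbers $\delta_i\in[-1,1]$ with
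\[
A=\sum_i\frac{1+\delta_i}2w_iw_i^\top,\qquad B=\sum_i\frac{1-\delta_i}2w_iw_i^\top,\qquad L=\sum_i\delta_i^2 .
\]
Only indices with $|\delta_i|=1$ contribute to the difference of ranks. At most $9L/\varepsilon^2$ indices have $\delta_i>\varepsilon/3$, and the others satisfy $1+\delta_i\le(1+\varepsilon)(1-\delta_i)$. Thus $A\preceq(1+\varepsilon)B+F$ with $\rank F\le9L/\varepsilon^2$, which gives (\ref{counts}).

For (\ref{res}) we may take $t=1$ by scaling. Obtain $A'$ from $A$ by using the coefficients of $B$ at the indices with $|\delta_i|>1/2$. Then $(A+I)^{-1}-(A'+I)^{-1}$ has rank at most $4L$ and operator norm at most one, so its Frobenius norm is at most $2\sqrt L$. Let $W_1$ have the remaining $w_i$ as columns. Then $A'-B=W_1{\rm Diag}(\delta_i)W_1^\top$, while $W_1W_1^\top\preceq4A'$ and $W_1W_1^\top\preceq4B$. Hence $(A'+I)^{-1}W_1$ and $(B+I)^{-1}W_1$ have norm at most one. The resolvent identity gives $\|(A'+I)^{-1}-(B+I)^{-1}\|_F\le\sqrt L$.
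\end{proof}

We compare two candidates through the slope of the Gaussian log-likelihood at their midpoint:
\[
T(\Sigma',\Sigma)=\left\langle Q(\Sigma',\Sigma),\ \Sigma_n-\tfrac12(\Sigma+\Sigma')\right\rangle=-T(\Sigma,\Sigma').
\]
Let $J=\{i:(\Sigma_n)_{ii}>0\}$, and let $\Theta_J$ consist of the members of $\Theta(s,r)$ supported on $J\times J$. Our covariance estimator is any $\hat\Sigma\in\Theta_J$ such that
\begin{equation}\label{est}
\Upsilon(\hat\Sigma)\le\inf_{\Sigma\in\Theta_J}\Upsilon(\Sigma)+\frac1n,\qquad\text{where}\quad\Upsilon(\Sigma)=\sup_{\Sigma'\in\Theta_J}T(\Sigma',\Sigma).
\end{equation}
A measurable choice exists because this condition is semialgebraic. The min--max form is borrowed from $\rho$-estimation \cite{BBS}. The Hellinger bounds of that theory are informative only when $n$ exceeds the number of parameters, so we use a different statistic and the following deviation bound. Its decoupling and self-bounding steps follow an idea of \cite{KMR}.

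\begin{Lemma}\label{chaos}
Let $\mathcal A$ be a set of symmetric $p\times p$ matrices of operator norm at most one. Suppose that for $j=1,2$ the class of sets $\{G:\langle G,A^j\rangle>0\}$, $A\in\mathcal A$, has VC dimension at most $V$, where $V\ge1$. If $Z\in\R^{p\times n}$ is standard Gaussian, then
\[
\E\sup_{A\in\mathcal A}\left\{\langle A,ZZ^\top-nI\rangle-\tfrac n4\|A\|_F^2\right\}\le CV .
\]
\end{Lemma}

\begin{proof}
Let $Y,Y'$ be independent copies of $Z$. Fix $Y$ and $j$, and let $\mathcal K$ consist of the unit vectors $A^jY/\|A^jY\|_F$ with $A^jY\ne0$. Since $\langle Y',A^jY\rangle=\langle Y'Y^\top,A^j\rangle$, the half-spaces with normals in $\mathcal K$ have VC dimension at most $V$. For unit normals $x,y$, their symmetric difference has Gaussian measure $\angle(x,y)/\pi\ge\|x-y\|_F/\pi$. By Haussler's theorem \cite{H}, a class of VC dimension $V$ has at most $e(V+1)(2e/\varepsilon)^V$ members whose pairwise symmetric differences have probability above $\varepsilon$. So $\mathcal K$ has covering numbers at most $(C/\varepsilon)^V$ for $\varepsilon\le2$. Dudley's entropy bound and Gaussian concentration give $\E_{Y'}\sup_{x\in\mathcal K}\langle Y',x\rangle^2\le\omega:=CV$. Consequently, for $a>0$,
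\begin{equation}\label{offset}
\E\sup_A\left\{2\langle A^jY,Y'\rangle-a\|A^jY\|_F^2\right\}\le\omega/a .
\end{equation}

By Jensen's inequality, an expected supremum does not decrease if $nI$ is replaced by $Z'Z'^\top$, with $Z'$ an independent copy of $Z$. Taking $Y=(Z+Z')/\sqrt2$ and $Y'=(Z-Z')/\sqrt2$, we have $\langle A^j,ZZ^\top-Z'Z'^\top\rangle=2\langle A^jY,Y'\rangle$. Apply this with $j=2$ to the finite quantity
\[
F:=\E\sup_A\{\|AZ\|_F^2-2n\|A\|_F^2\}=\E\sup_A\{\langle A^2,ZZ^\top-nI\rangle-n\|A\|_F^2\}.
\]
Using (\ref{offset}) with $a=1/2$ and $\|A^2Y\|_F\le\|AY\|_F$, we get
\[
F\le\E\sup_A\{2\langle A^2Y,Y'\rangle-n\|A\|_F^2\}\le2\omega+F/2 ,
\]
so $F\le4\omega$. The same steps with $j=1$ and $a=1/8$ bound the expectation in the statement by $8\omega+F/8\le9\omega$.
\end{proof}

\begin{Theorem}\label{Th2}
For all positive integers $n,p,s,r$, the estimator (\ref{est}) satisfies
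\begin{equation}\label{rate}
\sup_{\Sigma_0\in\Theta(s,r)}\E L(\hat\Sigma,\Sigma_0)\le C\min\left\{r,\ \frac{s\log(2r)}n\right\}.
\end{equation}
For each $\eta\in(0,1)$ there are $c_\eta>0$ and $r_\eta$ such that, if $r_\eta\le r\le p$ and $2r\le s\le r^{2-\eta}$, every semidefinite estimator has maximal risk at least $c_\eta\min\{r,(s\log r)/n\}$.
\end{Theorem}

\begin{proof}
\emph{Upper bound.} We always have $L(\hat\Sigma,\Sigma_0)\le\rank(\hat\Sigma+\Sigma_0)\le2r$. Almost surely $J=\{i:(\Sigma_0)_{ii}>0\}$, so $\Theta_J$ is deterministic and contains $\Sigma_0$. Put
\[
\zeta=\sup_{\Sigma\in\Theta_J}\left\{\langle Q(\Sigma,\Sigma_0),\Sigma_n-\Sigma_0\rangle-\tfrac14L(\Sigma,\Sigma_0)\right\}.
\]
For $\Sigma\in\Theta_J$,
\[
T(\Sigma,\Sigma_0)=\langle Q(\Sigma,\Sigma_0),\Sigma_n-\Sigma_0\rangle-\tfrac12L(\Sigma,\Sigma_0)\le\zeta-\tfrac14L(\Sigma,\Sigma_0).
\]
Hence $\Upsilon(\Sigma_0)\le\zeta$, and by antisymmetry
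\[
\tfrac14L(\hat\Sigma,\Sigma_0)-\zeta\le T(\Sigma_0,\hat\Sigma)\le\Upsilon(\hat\Sigma)\le\zeta+1/n .
\]
Thus $L(\hat\Sigma,\Sigma_0)\le8\zeta+4/n$, and it remains to bound $\E\zeta$.

Write $\bX=\Sigma_0^{1/2}Z$, $W=\Sigma+\Sigma_0$ and $A_\Sigma=\Sigma_0^{1/2}Q(\Sigma,\Sigma_0)\Sigma_0^{1/2}$. Since $\|(W^+)^{1/2}\Sigma_0^{1/2}\|\le1$, we have $\|A_\Sigma\|\le1$ and $\|A_\Sigma\|_F^2\le L(\Sigma,\Sigma_0)$. Lemma \ref{chaos} gives $\E\zeta\le CV/n$, where $V$ bounds the two VC dimensions for $\{A_\Sigma:\Sigma\in\Theta_J\}$.

The correlation matrix $P$ of the coordinates in $J$ satisfies $|J|^2=(\tr P)^2\le r\|P\|_F^2\le rs$. So there are at most $(er)^s$ possible supports of $\Sigma$. For each $\Sigma$ choose $B\subset J$ with $W_{BB}\succ0$ and $|B|=\rank W\le2r$. There are at most $2^{|J|}\le2^s$ such sets. For $x,y\in\range W$ we have $x^\top W^+y=x_B^\top W_{BB}^{-1}y_B$, and the columns of $\Sigma_0^{1/2}$ and of $\Sigma-\Sigma_0$ lie in $\range W$. Therefore, for a fixed support and a fixed $B$, the entries of $\det(W_{BB})^{2j}A_\Sigma^j$, $j=1,2$, are polynomials of degree at most $8r$ in at most $s$ entries of $\Sigma$.

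By Warren's theorem, in the form given in \cite{GJ}, $N\ge s$ real polynomials of degree at most $d$ in $s$ variables take at most $(8edN/s)^s$ sign vectors in $\{-,0,+\}^N$. If $N\ge s$ matrices $G$ are shattered, it follows that
\[
2^N\le(2er)^s(64erN/s)^s .
\]
This forces $N\le Cs\log(2r)$ and proves (\ref{rate}).

\emph{Lower bound.} Put $d=\lfloor s/r\rfloor-1\ge s/(3r)$, $b=\lfloor r/(2d)\rfloor$ and $M=bd^2$. For large $r$ we have $b\ge r^\eta/4\ge(2e)^4$, $bd\ge r/4$ and $M\ge s/12$. Consider the $d$-regular bipartite graphs whose biadjacency matrices are $d\times d$ arrays of $b\times b$ permutation matrices. There are $(b!)^{d^2}\ge(b/e)^M$ of them, each with $M$ edges. At most $2^Mb^{M/2}$ share $M/2$ or more edges with a given one. Greedy selection yields a family of at least $(\sqrt b/(2e))^M\ge b^{M/4}$ graphs, any two of which share fewer than $M/2$ edges.

By \cite{MSS}, the edges of any $d$-regular bipartite graph $g$ can be signed so that the signed adjacency matrix $B_g$ has $\|B_g\|\le2\sqrt d$. Let $\Sigma_g$ be $I_{2bd}+aB_g$ padded with zeros, where $a^2=c_0\min\{1/d,(\log b)/n\}$ and $c_0\le1/16$. It has $2bd(1+d)\le s$ nonzero entries and rank $2bd\le r$, and its nonzero eigenvalues lie in $[\frac12,\frac32]$. Hence the Kullback--Leibler divergence between any two of the sample laws is at most $Cna^2M\le Cc_0M\log b$. By the resolvent identity, the matrices $(\Sigma_g+I)^{-1}$ have pairwise squared Frobenius distances at least $ca^2M$. For small $c_0$, Fano's inequality and (\ref{res}) bound the maximal risk below by $ca^2M$, which has the stated order.
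\end{proof}

Lemma \ref{loss}, with $t\to0$ in (\ref{res}), turns this into a statement on approximate ranks and ranges.

\begin{Corollary}\label{Co1}
Let $\Sigma_0\in\Theta(s,r)$. There is a random variable $\kappa$ with $\E\kappa\le Cs\log(2r)/n$ such that, simultaneously for all $t\ge0$ and $0<\varepsilon\le1$,
\[
\ar_{(1+\varepsilon)t}(\Sigma_0)-\kappa/\varepsilon^2\ \le\ \ar_t(\hat\Sigma)\ \le\ \ar_{t/(1+\varepsilon)}(\Sigma_0)+\kappa/\varepsilon^2 .
\]
The orthogonal projectors onto $\range\hat\Sigma$ and $\range\Sigma_0$ are at squared Frobenius distance at most $\kappa$.
\end{Corollary}

\begin{Remark}
By Theorem \ref{Th1}, the bound on $\E\kappa$ cannot be improved by more than the logarithm when $s/3\le r\le p$ and $s\ge3(n+2)$. If no rank bound is known, one can take $r=\min\{s,p\}$. The corollary covers the level $t=10^{-3}\|\Sigma_0\|$ of \cite{ZXLK}, but it does not locate that level, since the largest eigenvalue may be one of the exceptions.
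\end{Remark}

\section{Iterated Whitening with Bounded Leverage}\label{sec3}
We do not know how to compute (\ref{rhat}) or (\ref{est}) efficiently. In this section we construct a polynomial-time method under the following assumption.

\begin{Assumption}\label{Ass2}
$\|\Sigma_0\|\le1$, and $\Sigma_0$ lies in a known linear space $\mathcal V$ of symmetric matrices with orthonormal basis $A_1,\dots,A_D$.
\end{Assumption}

A known sparsity pattern with $s$ entries gives $D\le s$. If all nonzero correlations exceed $C\sqrt{(\log p)/n}$ in absolute value, the pattern can be found with high probability by thresholding the correlations of half of the sample \cite{BL,RLZ}.

Given $0<\gamma\le1/2$, we seek $R$ with $R(\Sigma_0+\gamma I)R^\top\approx I$. We start from $\Sigma_0+I$ and halve the ridge repeatedly, each time refitting the model in the current whitened coordinates. With $n\ll p$, some directions are fitted badly, and their errors could be amplified in later rounds. We prevent this by shrinking the directions in which the model has too many parameters.

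For an invertible $R$, define $H_R\in\R^{D\times D}$ by $(H_R)_{ij}=\langle RA_iR^\top,RA_jR^\top\rangle$, and let
\[
E_i=\sum_j\big[(I+H_R)^{-1/2}\big]_{ij}RA_jR^\top,\qquad\mathcal P_R(Y)=\sum_i\langle E_i,Y\rangle E_i,\qquad\Lambda_R=\sum_iE_i^2 .
\]
Here $\mathcal P_R$ is a ridge regression smoother and $\Lambda_R$ is a matrix of leverages, with $\tr\Lambda_R\le D$. Scalar functions of a symmetric matrix, such as $\max\{K,a\}$ and the positive part $K_+$, act on its eigenvalues. Put
\[
\ell=\lceil\log_2(1/\gamma)\rceil,\qquad b=\lfloor n/(2\ell+1)\rfloor,\qquad\beta=b/2048,\qquad t_k=\max\{2^{-k},\gamma\}.
\]
Let $S_0,\dots,S_{2\ell}$ be the sample covariance matrices of disjoint batches of size $b$. The method is given in Table \ref{alg}.

\begin{table}[h]
\caption{The iterated whitening method.\label{alg}}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l}\hline
Set $R=I$, and let $\bar\Sigma$ be the orthogonal projection of $S_0$ onto $\mathcal V$.\\
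\textbf{For} $k=0,\dots,2\ell$:\\
\qquad Fit $\hat K=R(\bar\Sigma+t_kI)R^\top+\mathcal P_R\big(R(S_k-\bar\Sigma)R^\top\big)$.\\
\qquad Update $R\leftarrow\max\{\hat K,1/16\}^{-1/2}R$.\\
\qquad\textbf{While} $\|\Lambda_R\|>\beta$: shrink $R\leftarrow(I-\frac12vv^\top)R$, with $v$ a top unit eigenvector of $\Lambda_R$.\\
\qquad Set $R_k=R$.\\
\textbf{Return} $\hat R=R_k$, with $k$ uniform on $\{\ell,\dots,2\ell-1\}$.\\\hline
\end{tabular}
\end{table}

The fit is a regularized step of Anderson's scoring method \cite{A}. Halving a ridge and recursive whitening appear in \cite{KLM,KLSU}. Reweighting to bound scalar leverages appears in \cite{CLM}, and our potential for the shrinking loop is a volumetric barrier \cite{V}. The point here is that bounding $\Lambda_R$ makes the statistical error contract from round to round.

Let $\psi(x)=x-1-\log x$ for $0<x\le1$ and $\psi(x)=0$ for $x>1$, and put $\Psi(K)=\tr\psi(K)$. The following lemma describes one update.

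\begin{Lemma}\label{step}
Let $K'\succeq K/2\succ0$, let $\xi$ be symmetric, and put $G=\max\{K'+\xi,1/16\}$ and $K''=G^{-1/2}K'G^{-1/2}$. Then
\[
\|(K''-I)_+\|_F\le16\|\xi\|_F,\qquad\Psi(K'')+\tfrac12\|(I-K)_+\|_F^2\le\Psi(K)+384\|\xi\|_F^2 .
\]
\end{Lemma}

\begin{Theorem}\label{Th3}
Suppose that Assumption \ref{Ass2} holds and $n\ge2\ell+1$. The method performs at most $C\ell D/b$ shrinking steps in total, and
\[
\E\big\|\hat R(\Sigma_0+\gamma I)\hat R^\top-I\big\|_F^2\le\frac{CD\log(1/\gamma)}n .
\]
The same bound holds for $\E L(\hat M,\Sigma_0+\gamma I)$, where $\hat M=(\hat R^\top\hat R)^{-1}$. If $\Sigma_0$ has no eigenvalue in $(0,3\gamma]$, it also holds for $\E|\ar_{2\gamma}(\hat M)-r_0|$.
\end{Theorem}

Each step consists of matrix products and eigendecompositions of order $p$ or $D$. Counting operations on real numbers, the running time is polynomial in $n$, $p$ and $\log(1/\gamma)$.

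\section{Examples}\label{sec4}
\subsection{Example I: Banded Structure}
The banded matrix of \cite{ZXLK} has entries $(1-|i-j|/10)_+$. It is positive definite, being the covariance of moving sums of independent variables, and for $p=1000$ it has $s=18910$. With $n=50$ the sample covariance matrix has rank $50$, whereas (\ref{as}) gives $\hat r\ge809$ almost surely, without knowledge of the band.

Banded matrices also give the order of the minimax error under any rank bound.

\begin{Corollary}\label{Co2}
If $n\ge2$, $s\ge4n$ and $r\le p$, then
\[
\inf_{\tilde r}\sup_{\Sigma_0\in\Theta(s,r)}\E|\tilde r-r_0|\asymp\min\{(r-n)_+,\ s/n\}.
\]
\end{Corollary}

\begin{proof}
The upper bound is (\ref{as}). For the lower bound let $r>n$ and $k=\min\{n,r-n,\lfloor s/(4n)\rfloor\}$. For $\Gamma$ in a nonempty open set, all $k\times k$ minors of $U=\binom{-\Gamma^\top}{I_k}$ are nonzero. For $i\le n$ there is then a unique vector $y_i$ supported on $\{i,\dots,i+k\}$ with $i$th entry one and $U^\top y_i=0$. These vectors are linearly independent, so $\Sigma_\Gamma=\sum_iy_iy_i^\top$ has the range required in Lemma \ref{mix}. It has bandwidth $k$, and the band contains $2nk+n+k^2\le4nk$ positions. Apply Lemma \ref{mix} with $j=\min\{\lfloor r/(n+k)\rfloor,\lfloor s/(4nk)\rfloor\}\ge1$. If $k=n$, then $jk\ge\min\{r/4,s/(8n)\}$. Otherwise $jk\ge k\ge\min\{r-n,s/(8n)\}$.
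\end{proof}

\subsection{Example II: Expander Structure}
The rank deficiency that our estimator detects need not be visible in any small group of variables. Let $B$ be a $(p/2)\times p$ matrix with a bounded number of nonzero entries in each row and column, such that every nonempty set of at most $cp$ columns has a row meeting exactly one of them. Such patterns are given by bipartite expanders \cite{SS}, and the nonzero values are arbitrary. Then $B^\top B$ has $s=\mathcal O(p)$ nonzero entries and rank at most $p/2$, but all its principal submatrices of order at most $cp$ are nonsingular.

For $n\le cp$, every submatrix of $\bX$ almost surely has full rank, both under $B^\top B$ and under $B^\top B+\varepsilon I$. Nevertheless, once $n\ge2$ and $n+2>4s/(3p)$, the bound (\ref{as}) gives $\hat r\le p/2$ in the first case and $\hat r>p/2$ in the second. A constant number of samples thus separates the two cases with probability one, for every $\varepsilon>0$ and without knowledge of $B$.

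\section{Conclusion}\label{sec5}
Sparsity alone determines the rank of a covariance matrix up to an error of $s/(3(n+2))$, and disjoint cycles of length $n+2$ show that this is exact up to rounding. At the price of a factor $\log r$, eigenvalue counts at all levels can be estimated with the same accuracy. Two questions remain open. We have shown that the logarithm is necessary for estimating the matrix, but not for estimating the counts. We also do not know whether the guarantee of Theorem \ref{Th3} can be reached in polynomial time when the pattern is unknown and its entries may be arbitrarily weak.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{step}]
Let $G_0=\max\{K',1/16\}$. The map $Y\mapsto\max\{Y,1/16\}$ is the Frobenius projection onto a convex set, so $\|G-G_0\|_F\le\|\xi\|_F$. The matrix $O=G_0^{1/2}G^{-1}G_0^{1/2}$ has the same eigenvalues as $G^{-1/2}G_0G^{-1/2}$. Since $G,G_0\succeq I/16$,
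\[
\|O-I\|_F\le16\|\xi\|_F,\qquad\|O^{-1}-I\|_F\le16\|\xi\|_F .
\]
The first claim follows from $K''\preceq G^{-1/2}G_0G^{-1/2}$.

Put $K_*=G_0^{-1/2}K'G_0^{-1/2}=\min\{16K',1\}$. Then $\tr K''=\tr(OK_*)$ and $\det K''=\det O\det K_*$, so
\[
\Psi(K'')\le\tr K''-p-\log\det K''=\Psi(K_*)+(\tr O-p-\log\det O)+\langle O-I,K_*-I\rangle .
\]
As $x-1-\log x\le(x-1)(1-1/x)$, the middle term is at most $256\|\xi\|_F^2$. The last term is at most $128\|\xi\|_F^2+\frac12\|I-K_*\|_F^2$. It remains to show that
\[
\Psi(K_*)+\tfrac12\|I-K_*\|_F^2+\tfrac12\|(I-K)_+\|_F^2\le\Psi(K).
\]
Let $x$ and $y$ be the $i$th largest eigenvalues of $K$ and $K_*$, so that $\min\{8x,1\}\le y\le1$. If $x\ge1/8$, then $y=1$ and $\psi(x)\ge\frac12(1-x)_+^2$. If $x<1/8$, then
\[
\psi(x)-\psi(y)\ge\log8-7x>1\ge\tfrac12(1-y)^2+\tfrac12(1-x)^2 .
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
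\emph{(a) The number of shrinking steps.} Let $\Phi(R)=\log\det(I+H_R)\ge0$. Initially $\Phi=D\log2$. An update replaces $H_R$ by a matrix that is at most $256H_R$, so it increases $\Phi$ by at most $D\log256$. For a shrinking step put $F=I-\frac12vv^\top$, so that $F^2=I-\frac34vv^\top$. By concavity of $\log\det$,
\begin{align*}
\Phi(FR)-\Phi(R)&\le\tr\big[(I+H_R)^{-1}(H_{FR}-H_R)\big]=\sum_i\big(\|FE_iF\|_F^2-\|E_i\|_F^2\big)\\
&\le\sum_i\big(\|E_iF\|_F^2-\|E_i\|_F^2\big)=-\tfrac34v^\top\Lambda_Rv<-\tfrac34\beta .
\end{align*}
So there are at most $C\ell D/b$ shrinking steps.

\emph{(b) The effect of shrinking.} For $K\succ0$, passing to $FKF$ increases no ordered eigenvalue and divides the determinant by four. Hence it does not increase $\|(K-I)_+\|_F$. Since $\psi(x)+\log x$ is nondecreasing, it increases $\Psi$ by at most $\log4$.

\emph{(c) Eigenvalues above one.} Put $R_{-1}=I$, $t_{-1}=1$ and $K_k=R_k(\Sigma_0+t_kI)R_k^\top$. In round $k$ write $R=R_{k-1}$ and $K'=R(\Sigma_0+t_kI)R^\top\succeq K_{k-1}/2$. The fitting error is
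\[
\xi_k=\hat K-K'=\mathcal P_R\big(R(S_k-\Sigma_0)R^\top\big)+(I-\mathcal P_R)\big(R(\bar\Sigma-\Sigma_0)R^\top\big).
\]
By Lemma \ref{step} and (b),
\begin{equation}\label{upper}
\|(K_k-I)_+\|_F^2\le256\|\xi_k\|_F^2 .
\end{equation}
Since $S_0-\bar\Sigma$ is orthogonal to $\mathcal V$, we have $\xi_0=\bar\Sigma-\Sigma_0$ and $\E\|\xi_0\|_F^2=\frac2b\sum_i\tr(A_i\Sigma_0A_i\Sigma_0)\le2D/b$.

Let $k\ge1$ and condition on the earlier batches. The first term of $\xi_k$ is then centered and the second is fixed. With $\mathcal B\theta=\sum_i\theta_iRA_iR^\top$, we have $H_R=\mathcal B^*\mathcal B$ and $\mathcal P_R=\mathcal B(I+H_R)^{-1}\mathcal B^*$. Thus $0\preceq\mathcal P_R\preceq I$ and
\[
\|(I-\mathcal P_R)\mathcal B\theta\|_F^2=\theta^\top H_R(I+H_R)^{-2}\theta\le\|\theta\|^2/4 .
\]
So the second term has squared norm at most $\|\xi_0\|_F^2/4$. For the first term put $\tilde\Sigma=R\Sigma_0R^\top\preceq K_{k-1}$. As $\|\mathcal P_RY\|_F^2\le\sum_i\langle E_i,Y\rangle^2$, its conditional second moment is at most
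\[
\frac2b\sum_i\tr(E_i\tilde\Sigma E_i\tilde\Sigma)\le\frac2b\sum_i\tr(E_iK_{k-1}E_iK_{k-1})\le\frac2b\tr(\Lambda_RK_{k-1}^2)\le\frac4b\Big(D+\beta\|(K_{k-1}-I)_+\|_F^2\Big).
\]
The last step uses $K^2\preceq2I+2(K-I)_+^2$, $\tr\Lambda_R\le D$ and $\|\Lambda_R\|\le\beta$. By (\ref{upper}) and $\beta=b/2048$,
\[
\E\|\xi_k\|_F^2\le\frac{9D}{2b}+\frac12\E\|\xi_{k-1}\|_F^2 .
\]
Hence $\E\|\xi_k\|_F^2\le9D/b$ and $\E\|(K_k-I)_+\|_F^2\le CD/b$ for every $k\ge0$.

\emph{(d) Eigenvalues below one.} Let $\nu_k$ be the number of shrinking steps in round $k$. By Lemma \ref{step} and (b),
\[
\Psi(K_k)+\tfrac12\|(I-K_{k-1})_+\|_F^2\le\Psi(K_{k-1})+384\|\xi_k\|_F^2+\nu_k\log4 .
\]
Sum over $0\le k\le2\ell$, and use $\Psi\ge0$, $\Psi(K_{-1})=0$, (a) and (c). This gives
\[
\sum_{k=\ell}^{2\ell-1}\E\|(I-K_k)_+\|_F^2\le C\ell D/b .
\]
Since $t_k=\gamma$ for $k\ge\ell$, the output has expected squared error at most $CD/b\le CD\log(1/\gamma)/n$.

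Finally, $\hat M^{-1}(\Sigma_0+\gamma I)$ has the same eigenvalues $\mu_i$ as $\hat R(\Sigma_0+\gamma I)\hat R^\top$, so $L(\hat M,\Sigma_0+\gamma I)\le\sum_i(\mu_i-1)^2$. If $\Sigma_0$ has no eigenvalue in $(0,3\gamma]$, then $\ar_\gamma(\Sigma_0+\gamma I)=\ar_{4\gamma}(\Sigma_0+\gamma I)=r_0$. Applying (\ref{counts}) with $\varepsilon=1$ in both directions gives $|\ar_{2\gamma}(\hat M)-r_0|\le9L(\hat M,\Sigma_0+\gamma I)$.
\end{proof}

\end{document}
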